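\documentclass{article}
\usepackage{geometry,amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}{\bar\rho}
\newcommand{\bv}{\bar v}
\newcommand{\jy}{\langle y\rangle}
\newcommand{\Pf}{\Pi^{\mathrm f}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\title{Small noise expansion beyond the first order for Mean-Field Games with power coupling and a regular free boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider variational mean-field games on $\R^d$ with quadratic Hamiltonian, diffusivity $\nu$, and running and terminal couplings proportional to $\rho^{q-1}$. Cosenza and Nenna expanded the minimal energy to first order in $\nu$, assuming finite Fisher information in the limit. We compute the next term when the deterministic minimizer is compactly supported, with a regular and nondegenerate free boundary. This term has order $\nu^2$ for $q<2$, order $\nu^2\log(1/\nu)$ for $q=2$, and order $\nu^{4/3+2/(3(q-1))}$ for $q>2$. In the last two cases it is an explicit integral over the free boundary, produced by a universal layer which is of Painlev\'e II type for $q=2$. We deduce the exact convergence rate of the minimizers. In dimension one we prove the regularity hypothesis, for regular convex potentials and initial pressures that are $C^{1,1}$, positive on an interval and vanish linearly at its ends. In higher dimension it remains an assumption.
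\end{abstract}
\noindent{\footnotesize\textbf{AMS-Subject Classification}}. 49N80, 35Q89, 35B25, 35R35.
\tableofcontents

\section{Introduction}

The theory of Mean-Field Games \cite{LL,HMC} models the equilibria of a large population of rational agents. A basic model of aversion to crowding is the system
\begin{equation}\label{e:system}
\left\{\begin{aligned}
-\partial_tu-\tfrac\nu2\Delta u+\tfrac12|\nabla u|^2&=\rho^{q-1}+V&&\text{in }(0,1)\times\R^d,\\
\partial_t\rho-\tfrac\nu2\Delta\rho-\dive(\rho\nabla u)&=0&&\text{in }(0,1)\times\R^d,\\
\rho_{|t=0}=\rho_0,\qquad u_{|t=1}&=\kappa\rho_1^{q-1}+\Psi,
\end{aligned}\right.
\end{equation}
where $q>1$, $\kappa>0$, and $V,\Psi$ are given potentials. In the entropic formulation of \cite{BCDN}, the density minimizes
\begin{equation}\label{e:Fnu}
\mathcal F_\nu(\rho)=\mathcal F_0(\rho)+\frac\nu2\bigl(\ent(\rho_1)-\ent(\rho_0)\bigr)+\frac{\nu^2}8\int_0^1I(\rho_t)\,dt
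\end{equation}
among curves in $\mathcal P_2(\R^d)$ starting from $\rho_0$. Here $\ent(\mu)=\int\mu\log\mu$, $I(\mu)=4\int|\nabla\sqrt\mu|^2$ is the Fisher information, and
\[
\mathcal F_0(\rho)=\inf_{v:\ \partial_t\rho+\dive(\rho v)=0}\iint\Bigl(\frac12|v|^2\rho+\frac{\rho^q}q+V\rho\Bigr)+\int\Bigl(\kappa\frac{\rho_1^q}q+\Psi\rho_1\Bigr).
\]
We write $m_\nu=\min\mathcal F_\nu$ and call $\rho^\nu$ the minimizer, or $\br$ when $\nu=0$.

For a class of costs containing these power energies, Cosenza and Nenna \cite{CN} proved that $\mathcal F_\nu$ $\Gamma$-converges to $\mathcal F_0$. They also showed that, if $\int_0^1I(\br_t)\,dt<\infty$, then
\[
m_\nu=m_0+\nu m_1+o(\nu),\qquad m_1=\tfrac12\bigl(\ent(\br_1)-\ent(\rho_0)\bigr).
\]
For the Schr\"odinger problem the next term is known to be $\frac{\nu^2}8\int_0^1I(\br_t)\,dt$ when this is finite \cite{CT,Chizat}. For Mean-Field Games it was left open, the obstruction being the free terminal marginal \cite[Remark 3.8]{CN}.

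Our purpose is to determine this term. There is a second obstruction. A compactly supported population develops a free boundary, at which the pressure $\br^{q-1}$ typically vanishes linearly \cite{CMP}. The Fisher information is then infinite for every $q\ge2$, including the linear coupling $q=2$, so that even the order of the next term has to be found.

We work under two hypotheses, stated precisely in Section \ref{sec:hyp}.
\begin{itemize}
\item[(\ref{hyp:data})] $\rho_0$ is bounded with compact support, and $V,\Psi$ are continuous, bounded below and of at most quadratic growth.
\item[(\ref{hyp:reg})] The limit problem has a regular solution: the velocity is Lipschitz, the pressure is $C^{1,1}$ in space up to the free boundary and has nonzero slope there, and $u$ extends to a strict subsolution outside the support.
\end{itemize}
Let $\Omega=\{\br>0\}$, let $\Gamma_t=\partial\{\br_t>0\}$ have inner unit normal $n$, and let $\lambda=\partial_n(\br^{q-1})$ be the slope of the pressure on $\Gamma_t$. We abbreviate $\int_\Gamma=\int_0^1\int_{\Gamma_t}d\mathcal H^{d-1}dt$ and set
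\[
\theta=q-1,\qquad\beta=\frac43+\frac2{3\theta},\qquad m_2=\frac18\int_0^1\mathcal I(t)\,dt-\chi.
\]
Here $\mathcal I(t)$ is the finite part \eqref{e:fp} of $I(\br_t)$, which equals $I(\br_t)$ for $q<2$. The number $\chi>0$, defined in \eqref{e:chi}, is the energy gained by letting the terminal marginal respond to the entropy. Finally, $\eta$ denotes the positive solution of
\begin{equation}\label{e:ode}
\tfrac12\eta''=(\eta^{2\theta}-y)\eta\quad\text{on }\R,\qquad\eta(-\infty)=0,\qquad\eta(y)\sim y^{1/(2\theta)}\ \text{ as }y\to+\infty.
\end{equation}
For $q=2$ this is the Hastings--McLeod solution of the Painlev\'e II equation, up to scaling. Our main result is the following.

\begin{theorem}[Energy expansion]\label{th:main}
Suppose Hypotheses \ref{hyp:data} and \ref{hyp:reg} hold. As $\nu\to0$,
\[
m_\nu-m_0-\nu m_1=
\begin{cases}
\nu^2m_2+o(\nu^2),&1<q<2,\\[4pt]
\displaystyle\frac{\nu^2}{12}\int_\Gamma\lambda\log\frac{\mathsf A^{12}}{\nu\lambda}+\nu^2m_2+o(\nu^2),&q=2,\\[10pt]
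\displaystyle c_q\,\nu^\beta\int_\Gamma\lambda^{\beta-1}+\nu^2m_2+o(\nu^2),&2<q<3,\\[10pt]
\displaystyle c_q\,\nu^\beta\int_\Gamma\lambda^{\beta-1}+O\bigl(\nu^{\beta+2/(3\theta)}\bigr),&q\ge3.
\end{cases}
\]
Here $\mathsf A=e^{1/12-\zeta'(-1)}$ is the Glaisher--Kinkelin constant, and $c_q>0$ is the energy \eqref{e:cq} of $\eta$, which depends only on $q$.
\end{theorem}

Thus, for regular solutions, a second order Taylor expansion exists if and only if $q<2$. Even then its coefficient is strictly smaller than the one suggested by the Schr\"odinger problem. The expansion is precise enough to describe the minimizers.

\begin{theorem}[Exact rate and universal layer]\label{th:min}
Suppose Hypotheses \ref{hyp:data} and \ref{hyp:reg} hold, and let $\nu\to0$.
\begin{enumerate}
\item[(i)] The quantity $\nu^{-\min\{2,\beta\}}\iint|(\rho^\nu)^{q/2}-\br^{q/2}|^2$ has a finite positive limit.
\item[(ii)] If $q<3$, then $(\rho^\nu-\br)/\nu\to\sigma^*$ in $L^1_{\rm loc}(\Omega)$, where $\sigma^*$ solves the linearized problem of Lemma \ref{lem:lin}.
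\item[(iii)] If $q\ge2$, then for every $R>0$
\[
(\nu\lambda)^{-2/(3\theta)}\rho^\nu\bigl(t,z+\nu^{2/3}\lambda^{-1/3}y\,n\bigr)\longrightarrow\eta(y)^2\qquad\text{in }L^q\bigl(\Gamma\times(-R,R)\bigr).
\]
\end{enumerate}
\end{theorem}

In dimension one, Hypothesis \ref{hyp:reg} follows from assumptions on the data alone.

\begin{theorem}[Dimension one]\label{th:1d}
Let $d=1$. Let $V,\Psi\in C^4(\R)$ be convex and bounded below, with bounded derivatives of orders $2,3,4$. Suppose that $\{\rho_0>0\}$ is a bounded interval $(x_-,x_+)$ and that $p_0=\rho_0^\theta\in C^{1,1}([x_-,x_+])$, with $p_0(x_\pm)=0$ and $p_0'(x_\pm)\ne0$. Then Hypothesis \ref{hyp:reg} holds, so that Theorems \ref{th:main} and \ref{th:min} apply.
\end{theorem}

For instance, if in addition $V=0$ and $q=2$, the coefficient of $\nu^2\log(1/\nu)$ is $(L'(0)-L'(1))/12$, where $L(t)$ is the length of the support of $\br_t$.

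We now compare these statements with earlier work and describe the proofs. The closest results to Theorem \ref{th:main} are static. For the ground state of the Gross--Pitaevskii energy, which corresponds to $q=2$, the Painlev\'e layer was derived formally in \cite{DPS}. It was justified in \cite{GP,Gallo} for the harmonic trap, and by Karali and Sourdis \cite{KS} for general planar traps. The factor $1/12$ in front of the logarithm appears in \cite[(1.46)]{KS}. The analogy between \eqref{e:system} and the nonlinear Schr\"odinger equation is used at a formal level in \cite{BGU}.

In our problem the layer moves. It must be created from $\rho_0$ and transported without loss of mass. For the lower bound we use convex duality, as in \cite{CG}, with a perturbed value function. This reduces the problem to a static one at each time, which we treat by an approximate form of the splitting of Lassoued and Mironescu \cite{LM}. For the upper bound we construct a flux carrying the layer. Its cost is small because $\eta^2$ has zero excess mass with respect to $y_+^{1/\theta}$.

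Theorem \ref{th:min} then follows by convexity. For general data and a terminal cost independent of the density, Tang and Zhang \cite{TZ} bound the integral in (i) by $C\nu^{1/2}$ when $q\ge2$. In our more regular setting its exact order is $\nu^\beta$, and $\beta>4/3$.

As for Theorem \ref{th:1d}, the one-dimensional free boundary was studied without potentials by Cardaliaguet, Munoz and Porretta \cite{CMP}. Munoz \cite{Munoz} obtained optimal regularity locally in $0<t<1$. We need estimates up to $t=0$ and $t=1$, and we derive them from three maximum principles for a chain of particles. Singular free boundaries, such as those created when two components of the support merge, are not treated here.

Section \ref{sec:pre} contains the hypotheses, the layer profile and the linearized problem. The static problem is solved in Section \ref{sec:static}. Theorems \ref{th:main} and \ref{th:min} are proved in Section \ref{sec:exp}, and Theorem \ref{th:1d} in Section \ref{sec:1d}.

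\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $f\lesssim g$ if $f\le Cg$ with $C$ independent of $\nu,t,x$, and $f\asymp g$ if also $g\lesssim f$. We set $\jy=1+|y|$ and
\[
q'=1+\frac1\theta,\qquad a=\frac1{2\theta},\qquad\eps=\nu^{2/3},\qquad\text{so that}\quad\nu^2=\eps^3,\quad\nu^\beta=\eps^{2+1/\theta}.
\]
For $r\ge0$ and $\pi,h\in\R$ let
\[
H(\pi)=\frac{\pi_+^{q'}}{q'},\qquad B(r,\pi)=\frac{r^q}q-\pi r+H(\pi),\qquad T(\pi,h)=H(\pi+h)-H(\pi)-hH'(\pi).
\]
Then $B(r,\pi)=T(r^\theta,\pi-r^\theta)\ge0$, with equality only for $r=\pi_+^{1/\theta}$. Distinguishing the cases $|h|\le|\pi|/2$ and $|h|>|\pi|/2$, one finds
\begin{equation}\label{e:T}
0\le T(\pi,h)\lesssim h^2(|\pi|+|h|)^{1/\theta-1}.
\end{equation}

\subsection{Hypotheses and functionals}\label{sec:hyp}

\begin{hypothesis}[Data]\label{hyp:data}
The probability density $\rho_0$ is bounded and compactly supported. The potentials $V\in C([0,1]\times\R^d)$ and $\Psi\in C(\R^d)$ are bounded below and grow at most quadratically.
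\end{hypothesis}

The functional $\mathcal F_\nu$ is strictly convex for linear interpolation of curves, and the direct method gives a unique minimizer.

\begin{hypothesis}[Regular solution]\label{hyp:reg}
There are $c_0>0$ and $u\in C^1([0,1]\times\R^d)$ with the following properties. Set
\begin{equation}\label{e:Pi}
\bv=-\nabla u,\quad D_t=\partial_t+\bv\cdot\nabla,\quad\Pi=-\partial_tu+\tfrac12|\nabla u|^2-V,\quad\Pf=\frac{u(1,\cdot)-\Psi}\kappa,
\end{equation}
and let $\Omega=\{\Pi>0\}$ and $\Gamma=\{\Pi=0\}$, with time sections $\Omega_t$ and $\Gamma_t$.
\begin{enumerate}
\item[(i)] The function $\br=\Pi_+^{1/\theta}$ solves $\partial_t\br+\dive(\br\bv)=0$ with $\br_0=\rho_0$, and $\Pf=\Pi(1,\cdot)$ on $\Omega_1$.
\item[(ii)] The fields $\bv$ and $\nabla\Pi$ are Lipschitz in $x$, uniformly in $t$, and $\lambda:=|\nabla\Pi|\ge c_0$ on $\Gamma$.
\item[(iii)] $\Pi\le-c_0\dist(x,\Omega_t)$ outside $\Omega_t$, and $\Pf\le-c_0\dist(x,\Omega_1)$ outside $\Omega_1$.
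\item[(iv)] On bounded sets, $\Pi$ is Lipschitz in $(t,x)$ and $|D_t\Pi|\lesssim|\Pi|$. The function $\lambda$ is Lipschitz on $\Gamma$.
\end{enumerate}
\end{hypothesis}

By (i) we have $D_t\Pi=-\theta\Pi\dive\bv$ in $\Omega$, so (iv) is automatic when $\Pi\in C^2$. The flow $X_t$ of $\bv$ is bi-Lipschitz and $(\br_t\circ X_t)\det DX_t=\rho_0$. In particular $\Omega$ is bounded and $\br_t\circ X_t\asymp\rho_0$.

\begin{remark}
There are many examples in every dimension. If $V=\Psi=0$ and $\rho_0^\theta=(b_0-b_1|x|^2/2)_+$, one takes $u$ quadratic in $x$, with $\bv=x\dot R/R$ and
\[
\ddot R=-b_1R^{-d\theta-1},\qquad R(0)=1,\qquad\dot R(1)=\kappa b_1R(1)^{-d\theta-1}.
\]
Moreover, every smooth shape and every smooth potential flow can occur. Take $u\in C_c^\infty([0,1]\times\R^d)$ and a smooth $\Pi(0,\cdot)$ with regular zero level, equal to $-|x|^2$ near infinity and with $\int\Pi(0,\cdot)_+^{1/\theta}=1$. Solve $D_t\Pi=-\theta\Pi\dive\bv$, put $\Pf=\Pi(1,\cdot)$, and define $V,\Psi$ by \eqref{e:Pi}.
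\end{remark}

We use two extensions of $\lambda$. The first, $\Lambda_1$, is any extension that is Lipschitz in $(t,x)$ and satisfies $\Lambda_1\asymp1$. The second is $\Lambda_2=\max\{|\nabla\Pi|,c_0/2\}$. By (ii) there is $s_0>0$ such that the normal coordinates $x=z+sn$, with $z\in\Gamma_t$ and $|s|\le s_0$, are bi-Lipschitz with Jacobian $\mathsf j=1+O(s)$, and such that $\partial_s\Pi\ge c_0/2$ and $\partial_s(\Pi\Lambda_1^{-2/3})\asymp1$ there.

Choose $\delta_0>0$ with $\{|\Pi|\le2\delta_0\}\subset\{|s|<s_0/2\}$, and set $\mathcal K=\{\Pi\ge-\delta_0\}$, a compact set. We fix a cutoff $\Xi$, a smooth nondecreasing function of $\Pi$, equal to $0$ outside $\mathcal K$ and to $1$ on $\{\Pi\ge-\delta_0/2\}$.

The finite part of the Fisher information is
\begin{equation}\label{e:fp}
\mathcal I(t)=\lim_{\delta\to0}\Bigl[\int_{\{\Pi(t,\cdot)>\delta\}}\frac{|\nabla\br_t|^2}{\br_t}-\ell(\delta)\int_{\Gamma_t}\lambda\Bigr],\qquad
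\ell(\delta)=\begin{cases}0,&q<2,\\ \log(1/\delta),&q=2,\\ \frac{\delta^{1/\theta-1}}{\theta(\theta-1)},&q>2.\end{cases}
\end{equation}
The limit is uniform and bounded in $t$. This follows from the coarea formula, since $|\nabla\br|^2/\br=\theta^{-2}\Pi^{1/\theta-2}|\nabla\Pi|^2$ and, by the divergence theorem, $\int_{\{\Pi(t,\cdot)=r\}}|\nabla\Pi|=\int_{\Gamma_t}\lambda+O(r)$.

For a nonnegative function $\mu$ on $\R^d$, of any mass, define the static energy
\[
\mathcal G_\nu(\mu;\pi)=\frac{\nu^2}8I(\mu)+\int B(\mu,\pi)\,dx.
\]
By a test function we mean an element of $C_c^\infty([0,1]\times\R^d)$.

\begin{lemma}\label{lem:cal}
The curve $\br$ minimizes $\mathcal F_0$. Let $\phi$ be a test function, $h=-D_t\phi+\frac\nu2|\nabla\phi|^2$, and $\Phi(r)=r\log r-r$. If $\mathcal F_\nu(\rho)<\infty$ and $v$ is the velocity of least action of $\rho$, then
\begin{equation}\label{e:cal}
\begin{split}
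\mathcal F_\nu(\rho)-m_0-\nu m_1={}&\frac12\iint\rho|v-\bv+\nu\nabla\phi|^2+\int_0^1\mathcal G_\nu(\rho_t;\Pi+\nu h)\,dt\\
&-\frac{\nu^2}2\iint\br|\nabla\phi|^2-\iint T(\Pi,\nu h)\\
&+\int\Bigl[\kappa B(\rho_1,\Pf)-\nu\phi(1)(\rho_1-\br_1)+\frac\nu2\bigl(\Phi(\rho_1)-\Phi(\br_1)\bigr)\Bigr].
\end{split}
\end{equation}
For any other velocity of $\rho$ the same holds with $\le$.
\end{lemma}

\begin{proof}
Test the continuity equation with $u+\nu\phi$. This is allowed because $\nabla u$ grows at most linearly, and $u,\partial_tu$ at most quadratically. Completing the square gives
\begin{align*}
\mathcal F_0(\rho)={}&\int(u+\nu\phi)(0)\rho_0+\iint\Bigl[\frac\rho2|v-\bv+\nu\nabla\phi|^2+B(\rho,\Pi+\nu h)-H(\Pi+\nu h)\Bigr]\\
&+\int\bigl[\kappa B(\rho_1,\Pf)-\kappa H(\Pf)-\nu\phi(1)\rho_1\bigr].
\end{align*}
With $\phi=0$ we see that $\br$ is optimal and that $m_0=\int u(0)\rho_0-\iint H(\Pi)-\kappa\int H(\Pf)$. To obtain \eqref{e:cal}, use $H(\Pi+\nu h)=H(\Pi)+\nu h\br+T(\Pi,\nu h)$ and $\iint\br D_t\phi=\int\phi(1)\br_1-\int\phi(0)\rho_0$.
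\end{proof}

\subsection{The layer profile}

\begin{lemma}\label{lem:profile}
Problem \eqref{e:ode} has a unique positive solution. Set $U=\eta^2$, $g=\eta'/\eta$ and $\xi=a\eta-y\eta'$. Then
\begin{align}
&\eta=y^a(1+O(y^{-3})),\quad\xi=O(y^{a-3}),\quad g=\frac ay+O(y^{-4}),\quad g'=O(y^{-2})&&(y\ge1),\label{e:right}\\
&\eta\lesssim e^y,\qquad0<g\lesssim\jy,\qquad|g'|\lesssim1&&(y\le0).\label{e:left}
\end{align}
\end{lemma}

\begin{proof}
Let $K$ be large. Define $\overline\eta=(y+Ky^{-2})^a$ for $y\ge(2K)^{1/3}$, and continue it by a constant to the left. It is $C^1$, and on its nonconstant part $\overline\eta''/\overline\eta\le(6a+4a^2)y^{-2}$. Hence it is a supersolution.

With $w=Ky^{-3}$, define $\underline\eta=y^a(1-w)^2$ for $y\ge K^{1/3}$, and $\underline\eta=0$ otherwise. Where it is positive,
\[
\underline\eta''\ge y^{a-2}\bigl(18w^2-25(1-w)\bigr),\qquad(\underline\eta^{2\theta}-y)\underline\eta\le-\min\{1,4\theta\}Ky^{a-2}(1-w)^2.
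\]
So $\underline\eta$ is a subsolution for large $K$. Solving on increasing intervals, we obtain a solution with $\underline\eta\le\eta\le\overline\eta$. It is positive by uniqueness for the Cauchy problem, and it satisfies the first estimate in \eqref{e:right}. Thus $\eta''=O(y^{a-2})$.

Differentiating the equation gives
\[
\tfrac12\xi''-\bigl((2\theta+1)\eta^{2\theta}-y\bigr)\xi=-\tfrac32\eta''.
\]
The coefficient in brackets exceeds $\theta y$ for large $y$, and $\xi$ grows at most polynomially. Comparison with $Cy^{a-3}+\epsilon e^y$, followed by $\epsilon\to0$, yields $\xi=O(y^{a-3})$. The rest of \eqref{e:right} follows from $g=a/y-\xi/(y\eta)$ and
\begin{equation}\label{e:ric}
g'+g^2=2(U^\theta-y).
\end{equation}

On $y\le0$ the function $\eta$ is bounded and $\eta''\ge2|y|\eta$. Hence it is increasing, and $\eta,\eta'\to0$ at $-\infty$. For $y\le-1$ we have $(\eta'^2-\eta^2)'\ge0$, so $g\ge1$. It follows that $\eta(y')\lesssim e^{y'-y}\eta(y)$ for $y'\le y\le0$, and integrating the equation gives $g\lesssim\jy$. By \eqref{e:ric}, $(Ug')'=2U(U^\theta-y)'=O(U)$ and $Ug'\to0$ at $-\infty$. Therefore $|g'|\lesssim1$.

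Finally, let $r\eta$ be another positive solution of \eqref{e:ode}. Then $(Ur')'$ has the sign of $r-1$, and $Ur'\to0$ at $-\infty$. So $r$ increases strictly on each component of $\{r>1\}$. This is impossible, since $r$ tends to $1$ at the right end of such a component. By symmetry, $r\equiv1$.
\end{proof}

The absence of excess mass enters through the function $M=\frac{q'}2\eta'^2-a\eta\eta''$. By \eqref{e:ode} and Lemma \ref{lem:profile},
\begin{equation}\label{e:M}
M'=\frac U\theta-yU'=2\eta\xi,\qquad|M|+\jy|M'|\lesssim\begin{cases}\jy^{1/\theta-2},&y\ge0,\\ \jy^3U,&y\le0.\end{cases}
\end{equation}
The energy density $E=\frac12\eta'^2+B(U,y)$ decays exponentially at $-\infty$. At $+\infty$,
\begin{equation}\label{e:E}
B(U,y)=O(y^{1/\theta-5}),\qquad E=\frac{y^{1/\theta-2}}{8\theta^2}\bigl(1+O(y^{-3})\bigr).
\end{equation}
We may therefore define
\begin{equation}\label{e:cq}
c_q=\int_\R E\,dy\quad(q>2),\qquad c_2=\lim_{Y\to\infty}\Bigl(\int_{-\infty}^YE\,dy-\frac18\log Y\Bigr).
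\end{equation}

\begin{lemma}\label{lem:glaisher}
$c_2=\frac1{12}-\zeta'(-1)=\log\mathsf A$.
\end{lemma}

\begin{proof}
The Hastings--McLeod solution of $w''=2w^3+sw$ is positive, with $w\sim\mathrm{Ai}$ at $+\infty$ and $w\sim\sqrt{-s/2}$ at $-\infty$ \cite{HM}. By uniqueness, $\eta(y)=2^{1/3}w(-2^{1/3}y)$. The formula of Tracy and Widom \cite{TW} and the tail asymptotics of Deift, Its and Krasovsky \cite{DIK} state that, as $s\to-\infty$,
\[
\int_s^\infty(x-s)w(x)^2dx=\frac{|s|^3}{12}+\frac18\log|s|-\frac{\log2}{24}-\zeta'(-1)+o(1).
\]
With $W(y)=\int_{-\infty}^yU$, this reads $\int_{-\infty}^YW=\frac16Y^3+\frac18\log Y-\zeta'(-1)+o(1)$. The equation gives
\[
W=\tfrac12\eta'^2+yU-\tfrac12U^2,\qquad E=\tfrac13(\eta\eta')'-\tfrac23(yW)'+W+\tfrac12y_+^2;
\]
see \cite{BIP} for such relations between actions and tau functions. By \eqref{e:right}, $\eta\eta'\to\frac12$ and $W=\frac12y^2+\frac1{8y}+O(y^{-4})$. Integrating, we get $c_2=\frac16-\frac1{12}-\zeta'(-1)$.
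\end{proof}

\subsection{The linearized problem}
Taking the infimum over test functions, we define
\begin{equation}\label{e:chi}
\chi=\frac12\inf_\phi\Bigl\{\iint_\Omega\Bigl(\br|\nabla\phi|^2+\frac{(D_t\phi)^2}{\theta\br^{\theta-1}}\Bigr)+\int_{\Omega_1}\frac{(\phi(1)-\frac12\log\br_1)^2}{\kappa\theta\br_1^{\theta-1}}\Bigr\}.
\end{equation}
This is finite, since $\br^{1-\theta}=\Pi^{1/\theta-1}$. Let $\mathbb H$ be the Hilbert space of triples $\Sigma=(\sigma,j,\sigma_1)$, defined on $\Omega,\Omega,\Omega_1$ and extended by zero, with
\[
\|\Sigma\|^2=\iint_\Omega\Bigl(\theta\br^{\theta-1}\sigma^2+\frac{|j|^2}\br\Bigr)+\kappa\theta\int_{\Omega_1}\br_1^{\theta-1}\sigma_1^2.
\]
Its elements are integrable. Let $\mathcal T\subset\mathbb H$ be the subspace on which $\iint(\sigma D_t\phi+j\cdot\nabla\phi)=\int\sigma_1\phi(1)$ for all test functions. This is the weak form of
\[
\partial_t\sigma+\dive(\sigma\bv+j)=0,\qquad\sigma(0)=0,\qquad\sigma(1)=\sigma_1.
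\]
Let $\mathcal T_0$ consist of the elements of $\mathcal T$ with $\sigma$ Lipschitz, $j$ bounded, and both supported in $\{\Pi\ge\delta\}$ for some $\delta>0$.

\begin{lemma}\label{lem:lin}
The functional $\mathcal Q(\Sigma)=\frac12\|\Sigma\|^2+\frac12\int\sigma_1\log\br_1$ has a unique minimizer $\Sigma^*=(\sigma^*,j^*,\sigma_1^*)$ on $\mathcal T$, and $\mathcal Q(\Sigma^*)=-\chi$. Moreover $\mathcal T_0$ is dense in $\mathcal T$, $\chi>0$, and $\sigma^*\ne0$.
\end{lemma}

\begin{proof}
Set
\[
e_*=\Bigl(0,0,\frac{\log\br_1}{2\kappa\theta\br_1^{\theta-1}}\Bigr),\qquad e_\phi=\Bigl(\frac{D_t\phi}{\theta\br^{\theta-1}},\ \br\nabla\phi,\ -\frac{\phi(1)}{\kappa\theta\br_1^{\theta-1}}\Bigr).
\]
Then $\mathcal Q=\frac12\|\cdot\|^2+\langle\cdot,e_*\rangle$ and $\mathcal T=\{e_\phi\}^\perp$. Hence $\Sigma^*$ is the projection of $-e_*$ on $\mathcal T$, and $\mathcal Q(\Sigma^*)=-\frac12\inf_\phi\|e_*+e_\phi\|^2=-\chi$.

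For the density we pass to Lagrangian variables. The weak equation extends to Lipschitz $\phi$. Using $\phi(t,X_t(x))=\varphi(t,x)$ and setting
\[
Z_t=\int_0^t(DX_r)^{-1}(j_r\circ X_r)\det DX_r\,dr,
\]
it becomes $(\sigma_t\circ X_t)\det DX_t=-\dive Z_t$ in $\mathcal D'(\R^d)$, for a.e.\ $t$ and for $t=1$. With $\mathsf d=\dist(\cdot,\Gamma_0)$,
\[
\|\Sigma\|^2\asymp\int_0^1\!\!\int_{\Omega_0}\bigl(|\partial_tZ|^2\mathsf d^{-1/\theta}+|\dive Z|^2\mathsf d^{1-1/\theta}\bigr)+\int_{\Omega_0}|\dive Z_1|^2\mathsf d^{1-1/\theta}.
\]
Multiplication of $Z$ by a smooth function of $x$ is bounded for this norm. By a partition of unity we may thus assume that $Z$ is supported near a point of $\Gamma_0$, the interior case being simpler.

Let $n_0$ be the inner normal at that point, and let $\varphi_\epsilon$ be a standard mollifier supported in the ball $B_{\epsilon/4}(\epsilon n_0)$. If $f$ is supported in this piece of $\overline{\Omega_0}$, then $\varphi_\epsilon*f$ is supported in $\Omega_0\cap\{\mathsf d\gtrsim\epsilon\}$. On that set $\varphi_\epsilon*(\mathsf d^{-\alpha}1_{\Omega_0})\lesssim\mathsf d^{-\alpha}$ for each $\alpha<1$. The Cauchy--Schwarz inequality gives
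\[
|\varphi_\epsilon*f|^2\mathsf d^\alpha\lesssim\varphi_\epsilon*(f^2\mathsf d^\alpha).
\]
So the convolutions are uniformly bounded in $L^2(\Omega_0,\mathsf d^\alpha)$, and they converge strongly to the identity by density of $C_c(\Omega_0)$. Both exponents above are less than $1$. Hence $\varphi_\epsilon*Z\to Z$ in norm. Replacing $\partial_t(\varphi_\epsilon*Z)$ by its averages over short time intervals, we obtain elements of $\mathcal T_0$, because $\sigma_t=-\br_t\,(\dive Z_t/\rho_0)\circ X_t^{-1}$.

Finally, take $Z_t=tZ_1$ with $Z_1\in C_c^\infty(\Omega_0;\R^d)$. The linear part of $\mathcal Q$ equals $\frac12\int Z_1\cdot\nabla\log(\br_1\circ X_1)$, which is nonzero for some $Z_1$. Thus $\chi>0$. If $\sigma^*=0$, continuity of $t\mapsto Z_t$ would give $\sigma_1^*=0$ and $\mathcal Q(\Sigma^*)\ge0$, a contradiction.
\end{proof}

\section{The static problem}\label{sec:static}

In this section $t$ is fixed, and all estimates are uniform in $t$. Let $\pi=\Pi+\nu h$, where $h$ may depend on $\nu$ and $|h|+|\nabla h|\lesssim1$. For $\Lambda\in\{\Lambda_1,\Lambda_2\}$ we set on $\mathcal K$
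\begin{equation}\label{e:ansatz}
k=(\nu\Lambda)^{2/3},\qquad y=\pi/k,\qquad\hat\psi=\Xi\,k^a\eta(y),\qquad\hat\rho=\hat\psi^2,
\end{equation}
and we extend $\hat\psi$ by zero. On $\mathcal K$ we have $k\asymp\eps$, $\eps\jy\lesssim1$ and $\int\jy^{-2}dx\lesssim\eps$. Where $\Xi=1$,
\begin{equation}\label{e:grad}
\nabla\hat\psi=k^{a-1}\eta'(y)\nabla\pi+k^a\xi(y)\nabla\log k,\qquad B(\hat\rho,\pi)=k^{q'}B(U(y),y).
\end{equation}
The energy of the layer is
\[
b_\nu(t)=\begin{cases}0,&q<2,\\ \nu^2\int_{\Gamma_t}\lambda\bigl(c_2-\frac1{12}\log(\nu\lambda)\bigr),&q=2,\\ c_q\nu^\beta\int_{\Gamma_t}\lambda^{\beta-1},&q>2.\end{cases}
\]

\begin{lemma}\label{lem:energy}
$\mathcal G_\nu(\hat\rho;\pi)=b_\nu(t)+\frac{\nu^2}8\mathcal I(t)+o(\nu^2)$.
\end{lemma}

\begin{proof}
Fix a small $\delta>0$ and let $\nu\to0$. The region $\{\Pi\le-\delta\}$ gives an exponentially small contribution. On $\{\Pi\ge\delta\}$, estimates \eqref{e:right} and \eqref{e:E} show that $\nabla\hat\psi\to\nabla\sqrt\br$ uniformly and that $B(\hat\rho,\pi)=O(\nu^4)$. This region contributes
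\[
\frac{\nu^2}8\int_{\{\Pi>\delta\}}\frac{|\nabla\br|^2}\br+o(\nu^2).
\]

On $\{|\Pi|<\delta\}$ we use normal coordinates, and write $\lambda=\lambda(t,z)$ and $k_z=(\nu\lambda)^{2/3}$. Each of the quantities
\[
\mathsf j,\qquad k/k_z,\qquad|\nabla\pi|/\lambda,\qquad k_z\,\partial_sy/\lambda
\]
equals $1+O(|s|+\nu)$, and $|s|+\nu\lesssim\eps\jy$. So $y$ is a coordinate on each normal segment, with endpoints $Y_\pm=\pm\delta k_z^{-1}(1+O(\delta))$. By \eqref{e:grad} and Lemma \ref{lem:profile}, this region contributes
\[
\int_{\Gamma_t}\frac{k_z^{2+1/\theta}}\lambda\int_{Y_-}^{Y_+}\bigl[E(y)+O(\eps\jy^{1/\theta-1})\bigr]\,dy\,d\mathcal H^{d-1}(z).
\]
The error term integrates to $O(\nu^2\delta^{1/\theta})$. If $q<2$, the main term is $O(\nu^2\delta^{1/\theta-1})$. If $q\ge2$, then by \eqref{e:E}, \eqref{e:cq} and $k_z^3=\nu^2\lambda^2$ it equals
\[
b_\nu(t)-\frac{\nu^2}8\ell(\delta)\int_{\Gamma_t}\lambda+O(\nu^2\delta^{1/\theta})+o(\nu^2).
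\]
We add the three contributions and let $\delta\to0$.
\end{proof}

\begin{proposition}\label{prop:static}
$\inf_{\mu\ge0}\mathcal G_\nu(\mu;\pi)=b_\nu(t)+\frac{\nu^2}8\mathcal I(t)+o(\nu^2)$.
\end{proposition}

\begin{proof}
Take $\Lambda=\Lambda_2$. For a constant $L$ to be chosen, let
\[
\omega=(1-L\eps)\Xi,\qquad\mathbf g=\omega\,g(y)\frac{\nabla\Pi}k,\qquad\hat\pi=\pi+\frac{\nu^2}2\bigl(\dive\mathbf g+|\mathbf g|^2\bigr).
\]
The field $\mathbf g$ is Lipschitz with compact support. For $\mu=\psi^2$ of finite energy, integration by parts gives
\begin{equation}\label{e:split}
\mathcal G_\nu(\mu;\pi)=\frac{\nu^2}2\int|\nabla\psi-\mathbf g\psi|^2+\int B(\mu,\hat\pi)+\int\bigl(H(\pi)-H(\hat\pi)\bigr).
\end{equation}
The first two terms are nonnegative, and the last does not depend on $\mu$. By Lemma \ref{lem:energy}, it suffices to show that the first two are $o(\nu^2)$ for $\mu=\hat\rho$. Their integrands vanish outside $\mathcal K$.

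On $\mathcal K$ we have $\nabla y=\nabla\Pi/k+O(\jy)$ and $\nu^2\Lambda^2=k^3$. Using \eqref{e:ric}, we find
\begin{equation}\label{e:res}
r:=\hat\pi-kU^\theta=\frac k2\Bigl[\frac{|\nabla\Pi|^2}{\Lambda^2}(\omega g'+\omega^2g^2)-(g'+g^2)\Bigr]+O\bigl(\eps^2(|g|+\jy|g'|)\bigr),
\end{equation}
with a constant independent of $L$. Moreover $\Lambda=|\nabla\Pi|$ except where $y\gtrsim1/\eps$. For $y\le0$ we have $U^\theta-y\gtrsim\jy$, and $\omega^2\le\omega\le1-L\eps$. So by \eqref{e:left} we can fix $L$ such that
\[
r\le-L\eps k(U^\theta-y)+C\eps^2\jy\le0\qquad\text{for }y\le0.
\]
In particular $\hat\pi_+$, like $\hat\psi$ and $\nabla\hat\psi$, is exponentially small where $\Xi<1$. That region is negligible.

Suppose now that $\Xi=1$, so that $B(\hat\rho,\hat\pi)=T(\hat\rho^\theta,r)$. For $y\le0$, \eqref{e:res} gives $-C\eps^2\jy^2\le r\le0$, and hence
\[
B(\hat\rho,\hat\pi)\le|r|\hat\rho\lesssim\eps^{2+1/\theta}e^y.
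\]
For $y\ge0$ it gives $|r|\lesssim\eps^2/\jy$, while $\hat\rho^\theta\asymp\eps\jy$. Then by \eqref{e:T}
\[
B(\hat\rho,\hat\pi)\lesssim\eps^3(\eps\jy)^{1/\theta}\jy^{-3}.
\]
Thus $\int B(\hat\rho,\hat\pi)\lesssim\eps^{3+1/\theta}+\eps^4=o(\nu^2)$. Finally, by \eqref{e:grad},
\[
|\nabla\hat\psi-\mathbf g\hat\psi|\lesssim\eps^a(|\eta'|+|\xi|)\lesssim\jy^{-1},
\]
so the first term in \eqref{e:split} is $O(\nu^2\eps)$.
\end{proof}

\section{Energy expansion}\label{sec:exp}

We assume Hypotheses \ref{hyp:data} and \ref{hyp:reg}, and set
\[
\mathcal S_\nu=\int_0^1\Bigl(b_\nu(t)+\frac{\nu^2}8\mathcal I(t)\Bigr)dt.
\]
The symbol $R_\nu$ stands for any quantity that is $o(\nu^2)$ if $q<3$, and $O(\eps^{2q'})=O(\nu^{\beta+2/(3\theta)})$ if $q\ge3$. In the latter case $\nu^2$ is itself such a quantity. By Lemma \ref{lem:glaisher}, Theorem \ref{th:main} is equivalent to
\begin{equation}\label{e:goal}
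m_\nu=m_0+\nu m_1+\mathcal S_\nu-\nu^2\chi+R_\nu.
\end{equation}

\subsection{Lower bound}

\begin{proposition}\label{prop:lower}
For every $q>1$ we have $m_\nu\ge m_0+\nu m_1+\mathcal S_\nu-\nu^2\chi-o(\nu^2)$.
\end{proposition}

\begin{proof}
Fix a test function $\phi$ and consider \eqref{e:cal}. By Proposition \ref{prop:static}, its first line is at least $\mathcal S_\nu-o(\nu^2)$. Since $|\Pi|^{1/\theta-1}$ is locally integrable, \eqref{e:T} and dominated convergence give
\[
\nu^{-2}\iint T(\Pi,\nu h)\to\frac12\iint_\Omega\frac{(D_t\phi)^2}{\theta\br^{\theta-1}}.
\]

It remains to bound the terminal integrand. On $\Omega_1$ put $w=\phi(1)-\frac12\log\br_1$. By convexity of $\Phi$, the integrand is at least
\[
\kappa B(\rho_1,\Pf)-\nu w(\rho_1-\br_1)\ge-\kappa T(\Pf,\nu w/\kappa).
\]
As $w$ has only a logarithmic singularity, dominated convergence shows that the right-hand side integrates to
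\[
-\frac{\nu^2}2\int_{\Omega_1}\frac{w^2}{\kappa\theta\br_1^{\theta-1}}+o(\nu^2).
\]
Outside $\Omega_1$ we use $\Phi(r)\ge r\log r_*-r_*$ with $r_*=\epsilon\exp(\kappa\Pf/\nu)$, for a fixed $\epsilon>0$. The integrand is then at least $-\kappa H(\Pf/2+C_\epsilon\nu)-\nu r_*/2$. By Hypothesis \ref{hyp:reg}(iii), its integral is at least $-C_\epsilon\nu^{q'+1}-C\epsilon\nu^2$. We let $\nu\to0$, then $\epsilon\to0$, and optimize in $\phi$.
\end{proof}

\subsection{Upper bound}

For $q\ge2$ the layer has to be switched on after $t=0$. It must also be switched off before $t=1$, since it would otherwise have a terminal cost of order $\nu^\beta$. Let
\[
\tau(t)=\min\{1,\,t(1-t)/\sqrt\eps\},\qquad\eps_t=\eps\tau(t),\qquad\nu_t=\eps_t^{3/2}.
\]
Let $\check\rho_t$ be the density \eqref{e:ansatz} with $h=0$, $\Lambda=\Lambda_1$, and $\nu_t$ in place of $\nu$. Thus now $k=\eps_t\Lambda_1^{2/3}$ and $y=\Pi/k$. For $q<2$ we simply put $\check\rho=\br$.

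In all cases $\check\rho$ is continuous and equals $\br$ at $t=0,1$. By \eqref{e:right} and \eqref{e:grad},
\begin{equation}\label{e:bulk}
|\check\rho-\br|+|\nabla(\check\rho-\br)|\le C_\delta\nu^2\qquad\text{on }\{\Pi\ge\delta\}.
\end{equation}

\begin{lemma}\label{lem:flux}
We have $\int_0^1\mathcal G_\nu(\check\rho_t;\Pi)\,dt=\mathcal S_\nu+R_\nu$. Moreover there are $\delta_1>0$ independent of $\nu$, a function $\varrho$ supported in $\{\Pi\ge\delta_1\}$ with $\varrho(0)=0$, and a field $J$ such that
\[
\partial_t(\check\rho+\varrho)+\dive\bigl((\check\rho+\varrho)\bv+J\bigr)=0,\qquad\|\varrho\|_\infty^2+\|\nabla\varrho\|_\infty^2+\iint\frac{|J|^2}{\check\rho}=R_\nu.
\]
\end{lemma}

\begin{proof}
For $q<2$ take $\varrho=0$ and $J=0$. Assume $q\ge2$. If $q>2$, set $l_t=1$ and $\varpi=\eps^{q'}$. If $q=2$, set $l_t=|\log\eps_t|$ and $\varpi=\eps^2|\log\eps|^{3/2}$. Both $\varpi^2$ and $\eps^{5/2+1/\theta}$ are of the form $R_\nu$.

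\emph{Step 1: static energy.} Where $\tau=1$ we apply Lemma \ref{lem:energy}. Where $\tau<1$, the same lemma gives
\[
\mathcal G_\nu(\check\rho_t;\Pi)\le\tau^{-3}\mathcal G_{\nu_t}(\check\rho_t;\Pi)\lesssim\eps^{2+1/\theta}\tau^{1/\theta-1}l_t.
\]
The integral over $\{\tau<1\}$ is $O(\eps^{5/2+1/\theta})$, with an extra factor $|\log\eps|$ if $q=2$. The contribution of these times to $\mathcal S_\nu$ obeys the same bound. This proves the first assertion.

\emph{Step 2: changing the width of the layer.} Let $r_0=D_t\check\rho+\check\rho\dive\bv$. Note that $D_t\log k=\dot\tau/\tau+O(1)$. In $\Omega$, the relation $D_t\Pi=-\theta\Pi\dive\bv$ and \eqref{e:M} give
\[
r_0=k^{1/\theta}M'(y)\bigl(D_t\log k+\theta\dive\bv\bigr).
\]
Outside $\Omega$, the bound $|D_t\Pi|\lesssim|\Pi|$ gives
\[
r_0=\frac{\dot\tau}\tau\,\Xi^2k^{1/\theta}M'(y)+O\bigl(\Xi k^{1/\theta}\jy^2U\bigr).
\]
We remove the terms containing $\dot\tau/\tau$ with the flux
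\[
J_1=-\frac{\dot\tau}\tau\,\Xi^2k^{q'}M(y)\frac{\nabla\Pi}{\Lambda_2^2}.
\]
Since $ky\gtrsim1$ at the points of $\mathcal K$ where $\Lambda_2\ne|\nabla\Pi|$,
\[
\dive J_1=-\frac{\dot\tau}\tau\Bigl[\Xi^2k^{1/\theta}M'+O\bigl(\Xi k^{q'}(|M|+|yM'|)\bigr)\Bigr].
\]
Now $k|\dot\tau|/\tau\lesssim\sqrt\eps$. By \eqref{e:M}, the new residual $r_1=r_0+\dive J_1$ satisfies
\begin{equation}\label{e:r1}
|r_1|\lesssim\eps_t^{1/\theta}\jy^{1/\theta-2}\quad(y\ge0),\qquad|r_1|\lesssim\eps_t^{1/\theta}\,\Xi\,\eta(y)e^{y/2}\quad(y\le0).
\end{equation}
As $M^2/U\lesssim\jy^{-2}$, the cost of this flux is
\[
\iint\frac{|J_1|^2}{\check\rho}\lesssim\eps^{3+1/\theta}\int_0^1\dot\tau^2dt\lesssim\eps^{5/2+1/\theta}.
\]

\emph{Step 3: moving the residual into the bulk.} Let $\varsigma(s)$ be a smooth cutoff, equal to $1$ for $s\le s_0/2$ and to $0$ near $s_0$. In normal coordinates define
\[
J_2=-\frac{\varsigma(s)\,n}{\mathsf j}\int_{-s_0}^sr_1\,\mathsf j\,ds',
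\]
and put $J_2=0$ elsewhere. In the sense of distributions, $\dive J_2=-\varsigma r_1-\varsigma'\mathsf j^{-1}\int_{-s_0}^sr_1\mathsf j\,ds'$ in the tubular neighbourhood, and $\dive J_2=0$ outside it.

Along each normal segment $ds\asymp\eps_t\,dy$, and $\Xi\eta(y)$ is nondecreasing for $s\le0$. By \eqref{e:r1},
\[
|J_2|\lesssim\eps_t^{q'}\,\Xi\,\eta(y)e^{y/2}\quad(s\le0),\qquad|J_2|\lesssim\eps_t^{q'}l_t\quad(s\ge0).
\]
Therefore
\[
\int\frac{|J_2|^2}{\check\rho_t}\lesssim\eps_t^{2q'}\Bigl(\eps_t^{1-1/\theta}+l_t^2\int_0^{s_0}(\eps_t+s)^{-1/\theta}ds\Bigr)\lesssim\eps_t^{2q'}l_t^3\lesssim\varpi^2.
\]
The residual $r_2=r_1+\dive J_2$ is supported in $\{\Pi\ge\delta_0\}$, and $|r_2|\lesssim\eps_t^2+\eps_t^{q'}l_t\lesssim\varpi$.

\emph{Step 4: absorbing the residual.} Solve $\partial_tf+\dive(f\bv)=-r_2$ with $f(0)=0$ along the flow. Then $|f|\lesssim\varpi$. Since $\br_t\circ X_t\asymp\rho_0$, the function $f$ is supported in $\{\Pi\ge2\delta_1\}$ for some fixed $\delta_1\in(0,\delta_0/2)$.

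Let $\varphi$ be a fixed radial mollifier in $x$ with small support. The difference between $\varphi$ and the Dirac mass is the divergence of an integrable radial field $\mathbf z$, supported in the same ball. Set
\[
\varrho=f*\varphi,\qquad J_3=(f\bv)*\varphi-\varrho\bv+\mathbf z*r_2.
\]
Then $\partial_t\varrho+\dive(\varrho\bv+J_3)=-r_2$. The functions $\varrho,\nabla\varrho,J_3$ are $O(\varpi)$ and are supported in $\{\Pi\ge\delta_1\}$. We conclude with $J=J_1+J_2+J_3$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\Sigma=(\sigma,j,\sigma_1)\in\mathcal T_0$. For small $\nu$, the curve $\rho=\check\rho+\varrho+\nu\sigma$ is admissible and
\[
\mathcal F_\nu(\rho)\le m_0+\nu m_1+\mathcal S_\nu+\nu^2\mathcal Q(\Sigma)+R_\nu.
\]
\end{proposition}

\begin{proof}
The perturbation $\varrho+\nu\sigma$ tends to zero uniformly, together with its gradient. It is supported in a fixed set on which $\check\rho\gtrsim1$ and \eqref{e:bulk} holds. So $\rho$ is nonnegative, is compactly supported, starts from $\rho_0$, and solves the continuity equation with $v=\bv+(J+\nu j)/\rho$. Lemma \ref{lem:flux}, the Cauchy--Schwarz inequality and Taylor's formula give
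\begin{align*}
\frac12\iint\rho|v-\bv|^2&=\frac{\nu^2}2\iint\frac{|j|^2}\br+R_\nu,\\
\int_0^1\mathcal G_\nu(\rho_t;\Pi)\,dt&=\mathcal S_\nu+\frac{\nu^2}2\iint\theta\br^{\theta-1}\sigma^2+R_\nu.
\end{align*}
Since $\rho_1=\br_1+\varrho(1)+\nu\sigma_1$, the last line of \eqref{e:cal} with $\phi=0$ equals
\[
\frac{\nu^2}2\int\bigl(\kappa\theta\br_1^{\theta-1}\sigma_1^2+\sigma_1\log\br_1\bigr)+R_\nu.
\]
The claim follows from Lemma \ref{lem:cal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemma \ref{lem:lin}, $\inf_{\mathcal T_0}\mathcal Q=-\chi$. Hence Propositions \ref{prop:lower} and \ref{prop:upper} give \eqref{e:goal}. When $q\ge3$ it suffices to take $\Sigma=0$.
\end{proof}

\begin{remark}
Switching the layer on and off costs $O(\nu^{\beta+1/3})$ in our construction. This is no longer $o(\nu^2)$ when $q\ge3$. We do not claim that the remainder in that range is optimal.
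\end{remark}

\subsection{Minimizers and selection}

\begin{proof}[Proof of Theorem \ref{th:min}]
By homogeneity, $\frac12(r^q+r'^q)-(\frac{r+r'}2)^q\gtrsim(r^{q/2}-r'^{q/2})^2$ for $r,r'\ge0$. The other terms of $\mathcal F_\nu$ are convex. Using $(\rho+\rho^\nu)/2$ as a competitor, we obtain for every admissible $\rho$
\[
\|(\rho^\nu)^{q/2}-\rho^{q/2}\|_{L^2}^2\lesssim\mathcal F_\nu(\rho)-m_\nu.
\]
Take $\rho$ from Proposition \ref{prop:upper}. By Proposition \ref{prop:lower}, the right-hand side is at most $\frac{\nu^2}2\|\Sigma-\Sigma^*\|^2+R_\nu$. Also
\[
\|\rho^{q/2}-\check\rho^{q/2}-\tfrac q2\nu\br^{q/2-1}\sigma\|_{L^2}^2=R_\nu.
\]
Set $w^*=\frac q2\br^{q/2-1}\sigma^*$, a nonzero element of $L^2(\Omega)$. Letting $\Sigma\to\Sigma^*$ if $q<3$, and taking $\Sigma=0$ otherwise, we conclude that
\begin{equation}\label{e:approx}
\|(\rho^\nu)^{q/2}-\check\rho^{q/2}-\nu w^*\|_{L^2}^2=R_\nu.
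\end{equation}

For $q<2$ this proves (i), with limit $\|w^*\|_{L^2}^2$. For $q\ge2$ we have $R_\nu=o(\nu^\beta)$, and the change of variables of Lemma \ref{lem:energy} gives
\[
\nu^{-\beta}\|\check\rho^{q/2}-\br^{q/2}\|_{L^2}^2\to\int_\R\bigl(U^{q/2}-y_+^{q'/2}\bigr)^2dy\ \int_\Gamma\lambda^{\beta-1}\in(0,\infty).
\]
This is the limit in (i) when $q>2$. When $q=2$ one adds $\|w^*\|_{L^2}^2$. The cross term disappears because, by \eqref{e:bulk}, $(\check\rho-\br)/\nu$ tends weakly to zero in $L^2(\Omega)$.

If $q<3$, then \eqref{e:bulk} and \eqref{e:approx} give $((\rho^\nu)^{q/2}-\br^{q/2})/\nu\to w^*$ in $L^2_{\rm loc}(\Omega)$. Expanding $w\mapsto w^{2/q}$ around $\br^{q/2}$, with a quadratic remainder, yields (ii).

For (iii), restrict \eqref{e:approx} to $\{|s|\le C\eps\}$, where $\|\nu w^*\|_{L^2}^2=o(\nu^2)$. The rescaling multiplies these squared norms by a factor comparable to $\nu^{-\beta}$. The rescaled $\check\rho$ converges boundedly and a.e.\ to $U$. Hence the $q/2$-th powers of the rescaled $\rho^\nu$ converge to $U^{q/2}$ in $L^2$, which implies (iii).
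\end{proof}

\begin{remark}
Theorem \ref{th:main} refines the selection principle of \cite{CN}. Replace $\int\Psi\rho_1$ by the nonconvex cost $\min_{i\le N}\int\Psi_i\rho_1$, and suppose that both hypotheses hold for each $\Psi_i$. The new minimum is the least of the $N$ values $m_\nu$. For small $\nu$, an optimal index therefore minimizes lexicographically $(m_0,m_1,m_2)$ if $q<2$, and $(m_0,m_1,\int_\Gamma\lambda^{\beta-1})$ if $q\ge2$. In the second case, the criterion that follows the terminal entropy depends only on the free boundary and on the slope of the pressure along it.
\end{remark}

\section{The one-dimensional case}\label{sec:1d}

In this section we prove Theorem \ref{th:1d}. Let $X^0(\alpha)$, $\alpha\in[0,1]$, be the quantile function of $\rho_0$, and let $P^0=\frac\theta q\rho_0^q\circ X^0$. Then $(P^0)'=p_0'\circ X^0$ and $(P^0)''=(p_0''/\rho_0)\circ X^0$. Define $A$ by $A''=-(\alpha(1-\alpha))^{-1/q}$ and $A(0)=A(1)=0$. We have
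\[
P^0\asymp A\asymp\alpha(1-\alpha),\qquad|(P^0)''|\lesssim-A''.
\]
For $N\ge2$ write $A_i=A(i/N)$ and $\Delta f_i=N^2(f_{i+1}-2f_i+f_{i-1})$. Since $\Delta A_i$ is an average of $A''$ against a hat function, $-\Delta A_i\asymp A_i^{-1/q}$ for $0<i<N$. All constants below are independent of $N$.

Consider particles $X_1(t),\dots,X_N(t)$. Set $S_i=N(X_{i+1}-X_i)$ and $P_i=\frac\theta qS_i^{-q}$ for $0<i<N$, and $P_0=P_N=0$. We impose $X_1(0)=x_-$, $P_i(0)=P^0(i/N)$ and
\begin{equation}\label{e:chain}
\ddot X_i=N(P_i-P_{i-1})+V'(X_i),\qquad\dot X_i=-\kappa N(P_i-P_{i-1})-\Psi'(X_i)\ \text{ at }t=1.
\end{equation}
Let $V_i,\Psi_i\in[0,C]$ be the averages of $V'',\Psi''$ between $X_i$ and $X_{i+1}$. Then
\begin{equation}\label{e:S}
\ddot S_i=\Delta P_i+V_iS_i,\qquad\dot S_i=-\kappa\Delta P_i-\Psi_iS_i\ \text{ at }t=1.
\end{equation}

\begin{proposition}\label{prop:chain}
This problem has a solution with $S_i\asymp A_i^{-1/q}$ and $|\dot S_i|+|\ddot S_i|+|\Delta P_i|\lesssim S_i$ on $[0,1]$. The functions $X_i,\dot X_i,\ddot X_i$ are uniformly bounded.
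\end{proposition}

\begin{proof}
\emph{Step 1: existence and two-sided bounds.} This is a discrete counterpart of the flow estimates in \cite{CMP}. Replace $S\mapsto\frac\theta qS^{-q}$ on $(-\infty,\epsilon]$ by its tangent line at $\epsilon$, and let $W(S)$ be the integral of the resulting function over $(S,\infty)$. The modified system is the Euler--Lagrange system of the convex coercive functional
\[
\frac1N\Bigl[\int_0^1\Bigl(\sum\bigl(\tfrac12\dot X_i^2+V(X_i)\bigr)+\sum W(S_i)\Bigr)dt+\sum\Psi(X_i(1))+\kappa\sum W(S_i(1))\Bigr].
\]
We take its minimizer, which is a classical solution.

Let $K=\max_{i,t}P_i(t)/A_i$. If the maximum is attained at $t=0$, then $K\lesssim1$. Otherwise, at a maximum point,
\[
\Delta P_i\le K\Delta A_i\le-cKA_i^{-1/q},\qquad S_i\le C(KA_i)^{-1/q}.
\]
There $S_i$ is minimal in time, so $\ddot S_i\ge0$ if $t<1$ and $\dot S_i\le0$ if $t=1$. In both cases \eqref{e:S} gives $K\lesssim K^{-1/q}$. Thus $P_i\lesssim A_i$ uniformly in $\epsilon$, and the modification is inactive for small $\epsilon$.

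Next let $K=\max_{i,t}S_i(t)A_i^{1/q}/(1+3t-t^2)$, and suppose it is attained at some $t>0$. At that point $\Delta P_i\ge-CK^{-q}A_i^{-1/q}$. Moreover $\ddot S_i\le-2KA_i^{-1/q}$ if $t<1$, and $\dot S_i\ge KA_i^{-1/q}$ if $t=1$. Since $V_i,\Psi_i\ge0$, \eqref{e:S} gives $K\lesssim K^{-q}$. Hence $S_i\asymp A_i^{-1/q}$.

\emph{Step 2: first derivatives.} Put $Y_i=\dot S_i/S_i$ and $Z_i=\Delta P_i/S_i$. Then
\begin{equation}\label{e:YZ}
\dot Y_i+Y_i^2=Z_i+V_i,\qquad|Z_i(0)|\lesssim1,\qquad Y_i(1)=-\kappa Z_i(1)-\Psi_i.
\end{equation}
We use a two-point maximum principle in the spirit of \cite{AC}, applied to the time variable. Let $\omega(r)=\frac12\log(1+Lr)$, so that $\omega'=\frac L2e^{-2\omega}$ and $\omega''=-2\omega'^2$. Suppose that
\[
\log S_i(t)-\log S_i(t')-\omega(|t-t'|)
\]
has a positive maximum at $(i,t,t')$. Then $t\ne t'$. By Step 1, $R=S_i(t)/S_i(t')\in(1,C]$, and therefore $\omega'(|t-t'|)\ge cL$. Maximality in the index gives $P_j(t)\ge R^{-q}P_j(t')$ for all $j$, with equality at $j=i$. Hence
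\begin{equation}\label{e:two}
Z_i(t)\ge R^{-q-1}Z_i(t').
\end{equation}
Maximality in $t$ and $t'$, together with \eqref{e:YZ}, gives the following.
\begin{itemize}
\item If $0<t<1$, then $|Y_i(t)|=\omega'$ and $\dot Y_i(t)\le\omega''$, so $Z_i(t)\le-\omega'^2$.
\item If $t=1$, then $Y_i(1)\ge\omega'$, so $Z_i(t)\le-\omega'/\kappa$.
\item If $0<t'<1$, then $\dot Y_i(t')\ge-\omega''$, so $Z_i(t')\ge2\omega'^2-C$.
\item If $t'=1$, then $Y_i(1)\le-\omega'$, so $Z_i(t')\ge(\omega'-C)/\kappa$.
\end{itemize}
At most one of $t,t'$ is zero, and $Z_i(0)$ is bounded. For large $L$ this contradicts \eqref{e:two}. Thus $|Y_i|\le L/2$.

\emph{Step 3: second derivatives.} Let $D=1+\max_{i,t}|\dot Y_i|$. Comparison with particles at rest bounds the barycentre in $H^1(0,1)$. Since $\frac1N\sum S_i\lesssim1$, all the $X_i$ are bounded. The acceleration of the barycentre is the mean of the $V'(X_i)$, so it is bounded too. By Step 2 we deduce $|\dot X_i|\lesssim1$ and $|\ddot X_i|\lesssim D$. Consequently $|\dot V_i|\lesssim1$ and $|\ddot V_i|\lesssim D$.

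We now apply Bernstein's method. Let $c_{ij}=qN^2P_j/S_i$, which vanishes for $j=0,N$, and
\[
\mathcal Mf_i=\ddot f_i+\sum_{j=i\pm1}c_{ij}(f_j-f_i),\qquad\mathcal E_i=\sum_{j=i\pm1}c_{ij}(Y_j-Y_i)^2.
\]
Differentiate $S_iZ_i=\Delta P_i$, using $\dot P_j=-qY_jP_j$ and \eqref{e:YZ}. This gives
\[
\mathcal MY_i=F_i:=-2Y_i\dot Y_i+\dot V_i-(q+1)Y_i(\dot Y_i+Y_i^2-V_i).
\]
Since $\dot c_{ij}=-(qY_j+Y_i)c_{ij}$, it follows that
\[
\mathcal M\dot Y_i=\dot F_i+(q+1)Y_i(F_i-\ddot Y_i)+q\mathcal E_i,\qquad\mathcal M(Y^2)_i=2Y_iF_i+2\dot Y_i^2+\mathcal E_i.
\]
Here $|F_i|\lesssim D$ and $|\dot F_i|\lesssim|\ddot Y_i|+\dot Y_i^2+D$.

Maximize $\pm\dot Y_i+KY_i^2$ over $i$, $t$ and the sign, where $K\ge q$ is a large constant. At the maximum point $D\le|\dot Y_i|+CK$. If $t\in\{0,1\}$, then $\dot Y_i$ is bounded by \eqref{e:YZ} and Step 2. Otherwise $\ddot Y_i=\mp2KY_i\dot Y_i$, and
\[
0\ge\mathcal M(\pm\dot Y+KY^2)_i\ge(2K-C)\dot Y_i^2-C_KD,
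\]
with $C$ independent of $K$. For large $K$ we get $D\le C_K(1+\sqrt D)$. Thus $D\lesssim1$, and \eqref{e:YZ} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1d}]
Interpolate $X_i$ and $P_i$ linearly in $\alpha$, and recall that $A^{-1/q}$ is integrable. By Proposition \ref{prop:chain} and the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on $[0,1]^2$, together with $\partial_tX$ and $\partial_\alpha P$. With $S=\partial_\alpha X$, the limit satisfies
\begin{gather*}
P=\tfrac\theta qS^{-q}\asymp\alpha(1-\alpha),\qquad|\partial_tS|+|\partial_\alpha^2P|\lesssim S,\qquad X(0,\cdot)=X^0,\\
\partial_t^2X=\partial_\alpha P+V'(X),\qquad\partial_tX=-\kappa\partial_\alpha P-\Psi'(X)\ \text{ at }t=1.
\end{gather*}
Let $\gamma_-=X(\cdot,0)$ and $\gamma_+=X(\cdot,1)$. Between these curves define $\bv(t,X)=\partial_tX$ and $\Pi(t,X)=S^{-\theta}$. Then $\Pi^{1/\theta}$ is the density of $X(t,\cdot)_\#d\alpha$, so it solves the continuity equation. Moreover
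\[
\partial_x\bv=\frac{\partial_tS}S,\qquad\partial_x\Pi=\partial_\alpha P,\qquad\partial_x^2\Pi=\frac{\partial_\alpha^2P}S,\qquad\frac{D_t\Pi}\Pi=-\theta\frac{\partial_tS}S
\]
are bounded. The slopes $\lambda_-=\partial_\alpha P(\cdot,0)$ and $\lambda_+=-\partial_\alpha P(\cdot,1)$ are bounded below by a positive constant. They are Lipschitz because $|\partial_tP|\lesssim P$.

For $x$ beyond $\gamma=\gamma_\pm(t)$, set
\[
\bv=\dot\gamma,\qquad\Pi=-\lambda_\pm|x-\gamma|-\bigl[V(x)-V(\gamma)-V'(\gamma)(x-\gamma)\bigr].
\]
Then $\bv$ and $\partial_x\Pi$ are globally Lipschitz in $x$. Outside the support, $\Pi\le-\lambda_\pm|x-\gamma|$ by convexity of $V$, and $D_t\Pi=O(|x-\gamma|)$.

Since $\ddot\gamma_\pm=\mp\lambda_\pm+V'(\gamma_\pm)$, the identity $D_t\bv=\partial_x\Pi+V'$ holds a.e.\ in $[0,1]\times\R$. Hence there is $u\in C^1$ with $\partial_xu=-\bv$ and $\partial_tu=\frac12\bv^2-V-\Pi$. By the terminal condition, $u(1,\cdot)-\Psi-\kappa\Pi(1,\cdot)$ is constant on $\Omega_1$, and we normalize this constant to zero. Outside $\Omega_1$,
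\[
\kappa\Pf=-\kappa\lambda_\pm|x-\gamma|-\bigl[\Psi(x)-\Psi(\gamma)-\Psi'(\gamma)(x-\gamma)\bigr]\le-\kappa\lambda_\pm|x-\gamma|.
\]
All the conditions of Hypothesis \ref{hyp:reg} are therefore satisfied.
\end{proof}

\end{document}
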